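# The Price of Contraction in Reinforcement Learning for Nonlinear Control under Random Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contraction-aware reinforcement learning (RL) seeks policies that are both incrementally exponentially stable and optimal over a long horizon. We determine how far these goals conflict under random disturbances, for nonlinear systems that admit a contracting base policy and for arbitrary Lipschitz rewards. In every stationary problem, the best policy with contraction rate $\mu$ and overshoot $G$ loses $(\kappa+o(1))\,\mu/\ln G$ in average reward as $G\to\infty$. The constant $\kappa$ is the value of an auxiliary control problem: the least regret at which an optimally operating plant can be made to forget its state. We also prove a nonasymptotic law. The worst-case loss is $\Theta\big(\mu/\ln(1+\mu G^{1/3})\big)$, with constants independent of the state and input dimensions. Equivalently, an overshoot of $\Theta(\varepsilon^{-3})e^{\Theta(\mu/\varepsilon)}$ always suffices for $\varepsilon$-optimality and is sometimes necessary. Finally, $\kappa$ can be positive for the contraction-metric reward of Cho, Tsukamoto, and Tran, even when the metric is exact and constant.

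## I. Introduction

A learned controller for a safety-critical system must earn high reward over a long horizon and respond predictably to perturbations. Contraction theory [2] makes the second requirement precise: any two closed-loop trajectories approach each other at a prescribed rate, up to a prescribed overshoot. Control contraction metrics (CCMs) [3] turn this idea into a design tool.

Cho, Tsukamoto, and Tran [1] combine the two requirements by using a CCM to define an RL reward. In the absence of disturbances, they prove that the optimal policy converges to the reference, and that it does so exponentially when the discount factor is small enough. They interpret this as a trade-off between stability and long-term optimality. However, a sufficient condition cannot show that a trade-off is unavoidable. Moreover, under persistent disturbances the reference cannot be followed exactly, and staying near it is a different task from making trajectories converge to each other.

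A second approach searches only over policies that contract by construction [6]. The search space can contain every contracting and Lipschitz closed loop. However, this does not tell us how much reward the restriction costs.

In this paper, we compute that cost, which we call the *price of contraction*. A closed loop with rate $\mu$ and overshoot $G$ must forget each disturbance within about $(\ln G)/\mu$ steps. An optimal policy may carry the effect of a disturbance in the plant state forever, and removing it costs reward. We show that, to leading order, the cheapest way to contract is to operate optimally and to erase the state once every $(\ln G)/\mu$ steps.

### A. Contributions

1. For every stationary problem, we find the exact first-order asymptotics of the price, with a variational formula for the constant (Theorem 1). Under a mixing condition, a two-trajectory test decides whether the constant vanishes (Theorem 2).
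2. We prove matching worst-case bounds relating optimality, rate, and overshoot (Theorems 3 and 4). The upper bound allows time-varying references and every discount factor. The lower bound covers all policies, whatever their architecture or certificate.
3. We show that the conflict occurs for the reward of [1] (Proposition 2).

### B. Organization

Section II discusses earlier work and Section III sets up the problem. Section IV states the exact formula, Section V the worst-case law, and Section VI two examples. Section VII concludes. The proofs are in the Appendix.

### C. Notation

We write $|\cdot|$ for the Euclidean norm and $\mathcal P(S)$ for the probability laws on $S$. Unless stated otherwise, $C,c>0$ depend only on the parameters $L,\lambda,p$ of Section III and may change between occurrences. We fix points $x^\circ,u^\circ,w^\circ$ of the state, input, and disturbance sets.

## II. Related Works

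### A. Learning-based Synthesis of Contracting Policies

Contraction conditions have been used as training losses [4], as rewards [1], [5], and as constraints verified by interval analysis [7]. Closest to our setting, Barbara et al. [6] assume a contracting and Lipschitz base controller. Under state feedback, they show that all contracting and Lipschitz closed loops arise by passing reconstructed disturbances through a contracting and Lipschitz operator. We use the same structure, and compare its best member with the unconstrained optimum. To our knowledge, matching bounds for this gap have not been obtained before.

### B. Finite-Memory Approximation

The link between fading memory and finite-window approximation is classical [9]. Short disturbance windows approximate strongly stable linear policies [10], finite observation windows are near-optimal under filter stability [11], and quantized approximations are treated in [12]. The window results assume that the object being approximated already forgets its past. We make no such assumption on the optimal policy. In sequence prediction, Song [13] bounds the contraction margin of recurrences that approximate long-memory targets.

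Our proofs borrow several ideas. Passing from block schemes to sliding windows comes from source coding [14], and the rule that removes our clock is winnowing [15]. Merging many trajectories two at a time comes from synchronizing automata [16]. Vanishing discounts and occupation measures [17], as well as randomly shifted grids, are standard. The term *erasure* refers, by analogy only, to Landauer's principle [18].

## III. Preliminaries

### A. Dynamical System

Consider
$$x_{t+1}=F_t(x_t,u_t,w_t),\tag{1}$$
where $F_t:\mathcal X\times\mathcal U\times\mathcal W\to\mathcal X$. The sets $\mathcal X\subset\mathbb R^n$, $\mathcal U\subset\mathbb R^m$, and $\mathcal W\subset\mathbb R^p$ are compact, and $\mathcal U$ is convex. The disturbances $w_t$ are independent, with arbitrary laws. The reward at time $t$ is $R_t(x_t,u_t)$.

**Assumption 1.** There are a metric $d$ on $\mathcal X$ and constants $L\ge1$ and $\rho=e^{-\lambda}<1$ such that
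$$
\begin{aligned}
L^{-1}|x-x'|\le d(x,x')&\le L|x-x'|,\\
d\big(F_t(x,u,w),F_t(x',u',w')\big)&\le\rho\, d(x,x')+L\big(|u-u'|+|w-w'|\big),\\
|R_t(x,u)-R_t(x',u')|&\le L\big(d(x,x')+|u-u'|\big).
\end{aligned}\tag{2}
$$
Moreover, $|R_t|$ and the diameters of $(\mathcal X,d)$, $\mathcal U$, and $\mathcal W$ are at most $L$.

This assumption holds throughout. It is a sampled form of the hypothesis in [1] that some policy $\pi_c(x,t)+v$ contracts for arbitrary $v$, imposed here along disturbed trajectories. Our $u$ is the residual input $v$, and $d$ is the Riemannian distance of the metric. The physical plant may therefore be unstable.

### B. Contracting Policies

A *policy* is a sequence of Borel maps $u_t=\pi_t(x_0,w_0,\dots,w_{t-1})\in\mathcal U$. This includes all static and recurrent state feedbacks. Conversely, such a policy can be implemented from state measurements whenever past disturbances can be reconstructed, as in the additive case.

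Let $z_t=(x_t,u_t)$. A policy is *$(G,\mu)$-contracting* if, for any two initial states and any two disturbance sequences in $\mathcal W$,
$$|z_t-z_t'|\le G\Big(e^{-\mu t}|x_0-x_0'|+\sum_{s<t}e^{-\mu(t-1-s)}|w_s-w_s'|\Big)\quad\text{for all }t.\tag{3}$$
This is exponential incremental input-to-state stability [8].

For example, suppose that a Lipschitz feedback contracts at rate $\mu$ in a metric $\underline mI\preceq M\preceq\overline mI$ along all disturbed trajectories. Then (3) holds with $G$ of order $\sqrt{\overline m/\underline m}\,(1+\operatorname{Lip}\pi)$. Our lower bounds on $G$ therefore apply to this product.

A policy has *window $T$* if $u_t$ depends only on $t$ and on the $w_s$ with $t-T\le s<t$. It is *clock-free* if the same map is used at all times, with $w_s=w^\circ$ for $s<0$.

### C. Reinforcement Learning

Starting from $x_0=x^\circ$, define the normalized return
$$J_\gamma(\pi)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb ER_t\quad(0<\gamma<1),\qquad J_1(\pi)=\limsup_{N\to\infty}\frac1N\sum_{t<N}\mathbb ER_t.$$
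Let $J_\gamma^\star$ be the supremum over all policies. A policy is *$\varepsilon$-optimal* if $J_\gamma(\pi)\ge J_\gamma^\star-\varepsilon$. The prices of contraction and of finite memory are
$$P_\gamma(G,\mu)=J^\star_\gamma-\sup_{(G,\mu)\text{-contracting}}J_\gamma(\pi),\qquad\Delta_\gamma(T)=J^\star_\gamma-\sup_{\text{window }T}J_\gamma(\pi).$$
We omit the subscript when $\gamma=1$. The problem is *stationary* if $F_t$, $R_t$, and the law of $w_t$ do not depend on $t$. The following lemma is standard.

**Lemma 1** *(Bellman Regret).* For a stationary problem, let $\Lambda=2L/(1-\rho)^2$. There is a Lipschitz function $h$ such that
$$A(x,u):=J^\star+h(x)-R(x,u)-\mathbb E\,h(F(x,u,w))$$
is continuous, is $(1-\rho)\Lambda$-Lipschitz in $x$ for $d$, and satisfies $\min_uA(x,u)=0$ for all $x$. Every policy satisfies
$$J^\star-J(\pi)=\liminf_{N\to\infty}\frac1N\sum_{t<N}\mathbb EA(x_t,u_t).\tag{4}$$

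We fix a Borel feedback $\pi^\star$ with $A(x,\pi^\star(x))=0$.

## IV. Main Result: An Exact Formula for the Price of Contraction

### A. Contraction as a Memory Constraint

We first relate the two prices.

**Lemma 2** *(Contraction and Finite Windows).* Let $\gamma\in(0,1]$ and $T\ge1$.

(a) $\Delta_\gamma(T)\le C/T$.

(b) For every window-$T$ policy $\pi$ and every $\eta\in(0,1]$, there is a window-$T$ policy $\hat\pi$ with $J_\gamma(\hat\pi)\ge J_\gamma(\pi)-C\eta$ that is $(CT\eta^{-2}e^{\mu T},\mu)$-contracting for every $\mu\in[0,\lambda]$.

(c) For $\mu>0$, we have $\Delta_\gamma(T)\le P_\gamma(G,\mu)+CGe^{-\mu T}/(1-e^{-\mu})$.

Part (b) requires no continuity of $\pi$. For the rest of this section, the problem is stationary.

### B. The Erasure Cost

Let $\nu,\nu'\in\mathcal P(\mathcal X)$. Let $x_0\sim\nu$, a random seed $\omega$, and the disturbances be independent. An *erasure protocol from $\nu$ to $\nu'$* consists of a deterministic duration $\tau\ge0$ and Borel maps
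$$u_t=u_t(x_0,\omega,w_0,\dots,w_{t-1})\quad(t<\tau),\qquad y=y(\omega,w_0,\dots,w_{\tau-1})\in\mathcal X,$$
such that $y$ has law $\nu'$. The essential restriction is that the target $y$ cannot depend on $x_0$. The cost of the protocol is
$$\mathbb E\Big[\sum_{t<\tau}A(x_t,u_t)+\Lambda\,d(x_\tau,y)\Big].\tag{5}$$
Let $e(\nu,\nu')$ be the infimum of (5) over all protocols.

For $q\in\mathcal P(\mathcal X\times\mathcal U)$, let $q^-$ be its state marginal, and let $q^+$ be the law of $F(x,u,w)$ when $(x,u)\sim q$ is independent of $w$. Call $q$ *regret-free* if $\int A\,dq=0$. The problem is *mixing* if there is a law $\nu^\star$ such that $q_t^-\to\nu^\star$ for every regret-free sequence with $q_{t+1}^-=q_t^+$.

For a mixing problem, the relevant constant is $e(\nu^\star,\nu^\star)$. In general, optimal operation may cycle through several state laws, and we must average over them. Call a random pair $(q,\nu')$ *admissible* if $q$ is almost surely regret-free and the three random laws $q^-$, $q^+$, and $\nu'$ are identically distributed. The *erasure cost* is
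$$\kappa:=\min_{(q,\nu')\ \text{admissible}}\mathbb E\,e(q^-,\nu').\tag{6}$$

**Theorem 1** *(Price of Contraction).* For every stationary problem, the minimum in (6) is attained and $0\le\kappa\le\Lambda L$. For every $\mu\in(0,\lambda]$,
$$\lim_{G\to\infty}\frac{\ln G}{\mu}\,P(G,\mu)=\lim_{T\to\infty}T\,\Delta(T)=\kappa.\tag{7}$$
If the problem is mixing, then $\kappa=e(\nu^\star,\nu^\star)$.

In particular, $\kappa$ does not depend on the choice of $h$. If $\kappa>0$, no optimal policy is contracting at a positive rate. The least overshoot compatible with $\varepsilon$-optimality at rate $\mu$ is then
$$G=\exp\big((\kappa+o(1))\,\mu/\varepsilon\big)\qquad(\varepsilon\to0).$$

### C. When the Erasure Cost Vanishes

Consider two copies of the plant that start at $x$ and $x'$ and share their disturbances. Define
$$D(x,x')=\inf\ \mathbb E\Big[\sum_{t<\tau}\big(A(x_t,u_t)+A(x'_t,u'_t)\big)+\Lambda\,d(x_\tau,x'_\tau)\Big],$$
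where the infimum is over $\tau$ and causal inputs for both copies. This is the value of an ordinary control problem on $\mathcal X\times\mathcal X$.

**Theorem 2** *(Two-Trajectory Criterion).* If $D\equiv0$, then $\kappa=0$. If the problem is mixing, then $\kappa\ge\frac12\iint D\,d\nu^\star d\nu^\star$, and $\kappa=0$ if and only if $D\equiv0$.

For instance, $D\equiv0$ if any two trajectories of $\pi^\star$ almost surely come arbitrarily close, since one can then copy the inputs of the other. They need not stay close under $\pi^\star$. In a mixing problem, the leading term of the price thus comes from optimal trajectories that cannot be brought together cheaply.

## V. Theoretical Results: The Sharp Worst-Case Trade-off

Theorem 1 is asymptotic for a fixed problem. We now give bounds that are uniform over problems, and allow time dependence again.

**Theorem 3** *(Near-Optimal Contracting Policies).* For every $\gamma\in(0,1]$ and $\varepsilon\in(0,1]$, there is an $\varepsilon$-optimal policy with window at most $C/\varepsilon$ that is
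$$\big(C\varepsilon^{-3}e^{C\mu/\varepsilon},\ \mu\big)\text{-contracting for every }\mu\in[0,\lambda].$$
Suppose in addition that the problem is stationary, $\gamma=1$, and $w_t$ is not almost surely constant. Then the policy can be taken clock-free for all $\varepsilon$ below a threshold that also depends on the disturbance law.

The full rate $\lambda$ of the base policy is therefore compatible with any desired accuracy. Both factors in the overshoot are needed, and they are needed together.

**Theorem 4** *(Matching Lower Bound).* There is an absolute constant $c>0$ with the following property. For each $\varepsilon\in(0,10^{-5}]$, there is a stationary problem with a linear plant and a scalar uniform disturbance that satisfies Assumption 1 with $L=10$ and every $\lambda>0$. In this problem, for all $\gamma\in[1-\varepsilon,1]$ and $\mu\ge0$, every $\varepsilon$-optimal $(G,\mu)$-contracting policy has
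$$G\ge c\,\varepsilon^{-3}e^{c\mu/\varepsilon}.$$

**Corollary 1** *(Worst-Case Price).* Fix $L\ge10$, $\lambda$, and $p$. For all $G\ge C$ and $\mu\in(0,\lambda]$,
$$\frac{c\,\mu}{\ln(1+\mu G^{1/3})}\le\sup P(G,\mu)\le\frac{C\,\mu}{\ln(1+\mu G^{1/3})},$$
where the supremum is over all problems satisfying Assumption 1, in all state and input dimensions.

## VI. Examples

In both examples, $\mathcal U=\mathcal W=[-1,1]$ and the $w_t$ are independent fair signs.

### A. A Two-State Linear Plant

**Proposition 1** *(An Explicit Erasure Cost).* Let $\mathcal X=[-1,1]^2$, $x_{t+1}=(u_t,w_t)$, and $R((a,s),u)=asu$. Then $\Delta(T)=1/(T+1)$ and $\kappa=1$.

The optimal rule $u_t=u_{t-1}w_{t-1}$, with $|u_0|=1$, stores the product of all past disturbances. Erasing that bit costs one unit of expected reward.

### B. The CCM-Conditioned Reward

Let $\beta=1/200$. On the box $|a|\le\beta$, $|s|\le1$, $|b|\le\beta/4$, $|v|\le1$, consider $x=(a,s,b,v)$ with
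$$a^+=\beta u,\qquad s^+=w,\qquad b^+=as/4,\qquad v^+=s\,(1/2-16ab).\tag{8}$$
This plant is polynomial and control-affine, its disturbance is additive, and the origin is a feasible reference. For that reference and $M=I$, the reward of [1] is $R=1/(1+|x|^2)$.

**Proposition 2** *(A Positive Price with an Exact Metric).* The plant (8) contracts in the metric $M=I$ with $\rho=0.6$. Nevertheless, $\kappa\ge\beta^2/6$ for the reward $1/(1+|x|^2)$.

This does not contradict the disturbance-free stability theorems of [1]. It shows that, under disturbances, optimizing their reward can destroy the contraction that the plant had before learning.

## VII. Conclusions

Contraction and long-term optimality can always be reconciled approximately under Assumption 1. To first order, the loss is the erasure cost divided by the forgetting time $(\ln G)/\mu$. When the erasure cost is positive, halving the loss at a fixed rate requires roughly squaring the overshoot.

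There are three limitations. Our upper bounds use a known model and independent disturbances that can be reconstructed afterwards. They prove that good policies exist, without giving an efficient training method. Finally, the state dimension in Theorem 4 grows as $\varepsilon\to0$, so the exponent 3 is proved optimal only among dimension-free bounds. The exponential factor is already necessary in dimension two, by Proposition 1. The best exponent in fixed dimension, and the next term in (7) when $\kappa=0$, remain open.

## Appendix: Omitted Proofs

We use three elementary facts.

**Virtual states.** Let $x_t$ follow (1), and let $y_t\in\mathcal X$ be any sequence. Define its *jumps* by $j_0=d(x_0,y_0)$ and $j_{t+1}=d(y_{t+1},F_t(y_t,u_t,w_t))$. By (2),
$$d(x_t,y_t)\le\sum_{s\le t}\rho^{t-s}j_s.\tag{9}$$
In particular, changing the inputs and disturbances by at most $\eta$ in mean at each time changes each expected reward by at most $C\eta$. For a stationary problem, (9) and Lemma 1 give
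$$\sum_{t<N}A(x_t,u_t)\le\sum_{t<N}\big(A(y_t,u_t)+\Lambda j_t\big).\tag{10}$$

**Copying inputs.** If two trajectories of a stationary problem share their inputs and disturbances, then
$$\sum_{t<\tau}|A(x_t,u_t)-A(x'_t,u_t)|+\Lambda d(x_\tau,x'_\tau)\le\Lambda d(x_0,x_0').\tag{11}$$

**Fixing seeds.** Let a policy depend on a seed that is independent of the disturbances. Some fixed value of the seed performs at least as well as the randomized policy. This follows from Fubini's theorem for $\gamma<1$ and from the reverse Fatou lemma for $\gamma=1$. We may therefore use seeds when constructing window policies.

*Proof of Lemma 1:* For $\gamma<1$, the operator $V\mapsto\max_u[R+\gamma\mathbb EV(F)]$ preserves the class of $L/(1-\rho)$-Lipschitz functions for $d$. Its fixed point $V_\gamma$ lies in this class, and $(1-\gamma)|V_\gamma|\le L$.

By the Arzelà–Ascoli theorem, along a sequence $\gamma\uparrow1$ we have $V_\gamma-V_\gamma(x^\circ)\to h$ uniformly and $(1-\gamma)V_\gamma(x^\circ)\to g$. In the limit, $g+h=\max_u[R+\mathbb Eh(F)]$.

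Define $A$ with $g$ in place of $J^\star$. Its Lipschitz constant in $x$ is at most $L+(1+\rho)L/(1-\rho)=(1-\rho)\Lambda$. Telescoping $h$ gives (4) with $g$ in place of $J^\star$. Since $A\ge0$ and a Borel minimizer achieves $A=0$, we have $g=J^\star$. ∎

The next lemma converts a quantized policy into a contracting one.

**Lemma 3** *(Gating).* Let $T\ge1$ and $\eta\in(0,1]$. There are cubic grids of side $\eta$ in $\mathbb R^p$, one for each time and all equal in a stationary problem, with the following property. If $\tilde u_t$ depends only on $t$ and on the cubes containing $w_{t-T},\dots,w_{t-1}$, then some window-$T$ policy $\hat u$ satisfies $J_\gamma(\hat u)\ge J_\gamma(\tilde u)-C\eta$ and is $(CT\eta^{-2}e^{\mu T},\mu)$-contracting for all $\mu\in[0,\lambda]$.

*Proof of Lemma 3:* Put $\delta=\eta^2/T$. By averaging over translations, choose the grid at time $s$ so that $w_s$ is within $\delta$ of its walls with probability at most $2p\delta/\eta$. Let $\theta_s(w)=\min\{1,\operatorname{dist}(w,\text{walls})/\delta\}$, and define
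$$\hat u_t=u^\circ+\Big(\prod_{s=\max(0,t-T)}^{t-1}\theta_s(w_s)\Big)(\tilde u_t-u^\circ)\in\mathcal U.\tag{12}$$
Then $\mathbb P(\hat u_t\ne\tilde u_t)\le2p\eta$, so (9) gives the claim about $J_\gamma$.

Now change a single $w_s$ to $w_s'$. If both lie in the same cube, $\tilde u_t$ is unchanged and $\theta_s$ changes by at most $|w_s-w_s'|/\delta$. Otherwise the segment between them meets a wall, so $\theta_s(w_s)+\theta_s(w_s')\le|w_s-w_s'|/\delta$. In both cases, $\hat u_t$ changes by at most $L|w_s-w_s'|/\delta$. Hence
$$|\hat u_t-\hat u_t'|\le\frac L\delta\sum_{t-T\le s<t}|w_s-w_s'|.$$
Insert this into (2) and iterate. In the resulting bound on $|z_t-z_t'|$, the coefficient of $|x_0-x_0'|$ is at most $C\rho^t$. The coefficient of $|w_s-w_s'|$ is at most
$$C\delta^{-1}\rho^{\max(0,\,t-1-s-T)}\le C\delta^{-1}e^{\mu T}e^{-\mu(t-1-s)}.$$
This proves (3). ∎

*Proof of Lemma 2:* (a) Take any policy $\pi$. On the block $kT\le t<(k+1)T$, evaluate $\pi_t$ at $x^\circ$, at a simulated independent copy of $(w_0,\dots,w_{kT-1})$, and at the true values $w_{kT},\dots,w_{t-1}$. This randomized policy has window $T$.

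Let $y_t$ be the state that $\pi$ would reach on this history. Then $(y_t,u_t)$ has the same law as the state and input under $\pi$. Also, $d(x_t,y_t)\le L\rho^{t-kT}$, and this distance is zero when $k=0$. Each block after the first therefore loses at most $L^2/(1-\rho)$ in total reward. This proves the claim for $\gamma=1$. For $\gamma<1$, use $(1-\gamma)\sum_{k\ge1}\gamma^{kT}\le1/T$.

(b) Take the grids of Lemma 3. For every time $t$ and every cube $Q$ meeting $\mathcal W$, independently draw a seed $\omega_{t,Q}$ from the law of $w_t$ conditioned on $Q$. If $Q$ has probability zero, use any point of $Q\cap\mathcal W$.

Put $\tilde w_t=\omega_{t,Q}$ when $w_t\in Q$. The sequence $\tilde w$ has the same law as $w$, and $|\tilde w_t-w_t|\le\sqrt p\,\eta$. By (9), feeding $\tilde w$ to $\pi$ loses at most $C\eta$. Once the seeds are fixed, the input depends only on the cubes in the window, and Lemma 3 applies.

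(c) Given a $(G,\mu)$-contracting policy, evaluate $\pi_t$ with $x_0$ replaced by $x^\circ$ and with each $w_s$, $s<t-T$, replaced by $w^\circ$. By (3), each input changes by at most $GLe^{-\mu T}/(1-e^{-\mu})$. Apply (9). ∎

Equip $\mathcal P(\mathcal X)$ with the 1-Wasserstein distance for $d$, which makes it compact. Let $e_K$ be the infimum of (5) over protocols of duration at most $K$.

**Lemma 4** *(Regularity of Erasure).* The functions $e$ and $e_K$ are bounded by $\Lambda L$ and are $\Lambda$-Lipschitz in each argument. Moreover, $e_K\downarrow e$ uniformly.

*Proof of Lemma 4:* Taking $\tau=0$ gives the bound.

To change the initial law from $\nu$ to $\tilde\nu$, use a fresh seed to generate $x_0\sim\nu$ from $\tilde x_0\sim\tilde\nu$ through an optimal coupling. Apply the inputs prescribed for $x_0$ and keep the same target. By (11), the cost increases by at most $\Lambda\mathbb Ed(x_0,\tilde x_0)$.

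To change the target law, generate the new target from $y$ in the same way. It still does not depend on the initial state. Neither operation changes the duration. Uniform convergence follows from Dini's theorem. ∎

**Lemma 5** *(Alternating Erasure and Optimal Operation).* Let $N\ge1$. Suppose that, for each $i\ge1$:

- a protocol of duration at most $K$ and cost $c_i$ leads from $\nu_i$ to $\nu_i'$;
- there are regret-free laws $q_{i,1},\dots,q_{i,N}$ with $q_{i,1}^-=\nu_i'$, $q_{i,k+1}^-=q_{i,k}^+$, and $q_{i,N}^+=\nu_{i+1}$.

Then
$$\Delta(N+2K)\le\frac1N\liminf_{I\to\infty}\frac1I\sum_{i\le I}c_i.$$

*Proof of Lemma 5:* Draw a virtual state from $\nu_1$ and drive it with the true disturbances. In cycle $i$, run the $i$th protocol on the virtual state with a fresh seed, and then make the virtual state jump to the protocol's target. For the next $N$ steps, sample inputs from the conditional laws $q_{i,k}(du\mid x)$ at the virtual state, again with fresh seeds. Apply all these inputs to the true plant.

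By induction, the virtual state has the prescribed laws, so it incurs no regret during the $N$ steps. Each target depends only on seeds and on disturbances that occur during its own protocol. Every input until the end of the next protocol therefore depends on at most the last $N+2K$ disturbances.

By (10), the true expected regret of the first $I$ cycles is at most $\Lambda L+\sum_{i\le I}c_i$. These cycles last at least $IN$ steps. Use (4) and fix the seeds. ∎

*Proof of Theorem 1:*

*Step 1: every window contains an erasure.* Choose a window-$T$ policy whose loss $\varepsilon_T=J^\star-J(\pi)$ is at most $\Delta(T)+T^{-2}$. Let $q_t$ be the law of $(x_t,u_t)$, and let $\nu_t=q_t^-$, so that $q_t^+=\nu_{t+1}$. Put $k=\lceil\sqrt T\rceil$ and $\tau=T+k$.

We build a protocol starting from $\nu_t$. Given the initial state, use the seed to sample $(w_0,\dots,w_{t-1})$ from its conditional law given $x_t$. Then continue the policy for $\tau$ steps.

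For the target, restart a copy of the plant from $x^\circ$ at time $t+T$, and give it the same inputs and disturbances until time $t+\tau$. These inputs depend only on disturbances from time $t$ onward, so the target is valid. It lies within $L\rho^k$ of $x_{t+\tau}$. Lemma 4 now gives
$$e(\nu_t,\nu_{t+\tau})\le\sum_{s=t}^{t+\tau-1}\mathbb EA(x_s,u_s)+2\Lambda L\rho^k.\tag{13}$$

Choose $t$ uniformly from $\{0,\dots,N-1\}$. Let $N\to\infty$ along a subsequence that attains the lower limit in (4) and along which the law of $(q_t,\nu_{t+\tau})$ converges weakly. Shifting $t$ by $1$ or by $\tau$ changes its distribution by $O(\tau/N)$ in total variation. The limiting random pair $(q,\nu')$ therefore has $q^-$, $q^+$, and $\nu'$ identically distributed. By continuity and (13),
$$\mathbb E\!\int\!A\,dq=\varepsilon_T,\qquad\mathbb E\,e(q^-,\nu')\le(T+k)\varepsilon_T+2\Lambda L\rho^k.$$

Lemma 2(a) gives $\varepsilon_T=O(1/T)$. Let $T\to\infty$ along a sequence attaining $\liminf T\Delta(T)$, and take a further weak limit. The limit pair is admissible. The set of laws of admissible pairs is thus nonempty. It is also compact, so the minimum in (6) is attained. We obtain $\kappa\le\liminf T\Delta(T)$, and Lemma 4 gives $\kappa\le\Lambda L$.

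*Step 2: one erasure per window suffices.* Let $(q,\nu')$ attain (6), and let $\Pi$ be the common distribution of $q^-$, $q^+$, and $\nu'$. Fix $\delta>0$ and choose $K$ with $e_K\le e+\delta$.

For a given $N$, generate a random sequence of laws as follows. Draw $\nu_1\sim\Pi$. Given $\nu_i$, draw $\nu_i'$ from the conditional distribution of $\nu'$ given $q^-=\nu_i$. Then draw $q_{i,1},\dots,q_{i,N}$ successively from the conditional distribution of $q$ given $q^-$, linking them as in Lemma 5, and put $\nu_{i+1}=q_{i,N}^+$.

Every state law in this chain has distribution $\Pi$. Hence every $q_{i,k}$ is almost surely regret-free, and $\mathbb Ee(\nu_i,\nu_i')=\kappa$. By Fatou's lemma, some such realization has
$$\liminf_{I\to\infty}\frac1I\sum_{i\le I}e(\nu_i,\nu'_i)\le\kappa.$$
For this realization, choose protocols of duration at most $K$ and cost at most $e(\nu_i,\nu_i')+2\delta$. Lemma 5 gives $\Delta(N+2K)\le(\kappa+2\delta)/N$. Letting $N\to\infty$ and then $\delta\to0$ yields $\limsup T\Delta(T)\le\kappa$.

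*Step 3: from windows to contraction.* Let $H=(\ln G)/\mu$. Apply Lemma 2(b) with $T=\lfloor H-\sqrt H\rfloor$ and $\eta=T^{-2}$. For large $G$, the overshoot $CT^5e^{\mu T}$ is at most $G$, so $P(G,\mu)\le\Delta(T)+CT^{-2}$.

With $T'=\lceil H+\sqrt H\rceil$, Lemma 2(c) gives $P(G,\mu)\ge\Delta(T')-o(1/H)$. Multiplying both bounds by $H$ proves (7).

*Step 4: the mixing case.* Continue the regret-free part of the chain in Step 2 forever. Its state laws all have distribution $\Pi$, and they converge almost surely to $\nu^\star$. Hence $\Pi$ is the point mass at $\nu^\star$, and $\kappa=e(\nu^\star,\nu^\star)$. ∎

*Proof of Theorem 2:* For $k$ copies of the plant with common disturbances, define
$$D_{k,\tau}(x^1,\dots,x^k)=\inf\ \mathbb E\sum_{i=1}^k\Big[\sum_{t<\tau}A(x^i_t,u^i_t)+\Lambda d(x^i_\tau,x^1_\tau)\Big],$$
with the infimum over causal inputs. By (11), these functions are Lipschitz uniformly in $\tau$. They are nonincreasing in $\tau$, because all copies can apply $\pi^\star(x^1_\tau)$ for one more step. They therefore converge uniformly to a limit $D_k$, and $D_2=D$. Using finite nets, nearly optimal inputs can be chosen with a common duration and with Borel dependence on the initial states.

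Suppose $D\equiv0$. We show by induction that $D_k\equiv0$. First merge copies $1$ and $k$ at cost at most $\delta$, while the others follow $\pi^\star$. Then merge copies $1,\dots,k-1$ at cost at most $\delta$, while copy $k$ uses the inputs of copy $1$. By (11), the total cost is at most $3\delta$.

Now take a $\delta$-net $x^1,\dots,x^k$ of $\mathcal X$, and inputs that merge it in $K$ steps at cost at most $\delta$. From any initial state, apply the inputs of the nearest net point and take $x^1_K$ as the target. By (11), this is an erasure protocol of cost at most $(1+\Lambda)\delta$ from every initial law. Alternate it with $N$ steps of $\pi^\star$. Lemma 5 and (7) give $\kappa\le(1+\Lambda)\delta$, so $\kappa=0$.

Next suppose that the problem is mixing. Run a protocol from $\nu^\star$ to $\nu^\star$ on two independent initial states, with the same seed and disturbances. The two copies have the same target, so the triangle inequality gives $\iint D\,d\nu^\star d\nu^\star\le2\kappa$.

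If $\kappa=0$, continuity gives $D=0$ on $S\times S$, where $S$ is the support of $\nu^\star$. For arbitrary $x,x'$, first run $\pi^\star$ on both copies. Then
$$D(x,x')\le\mathbb ED(x_t,x_t')\le\Lambda\,\mathbb E\big[d(x_t,S)+d(x_t',S)\big],$$
which tends to zero by mixing. ∎

*Proof of Theorem 3:* The first claim follows from Lemma 2(a) and (b), with $T=\lceil C/\varepsilon\rceil$ and $\eta=\varepsilon/C$.

For the second claim, let $\eta=\varepsilon/C$ and $T=\lceil1/\eta\rceil$. Take the grid of Lemma 3 for window $2T$, and choose a representative point of $\mathcal W$ in each cube that meets $\mathcal W$. Since $w_t$ is not constant, there is $\vartheta<1$ such that every cube has probability at most $\vartheta$ for all small $\eta$.

Associate with time $s$ the word formed by the cubes of $w_{s-T},\dots,w_{s-1}$. Order the finitely many words uniformly at random. Let $s(t)$ be the time in $\{t-T+1,\dots,t\}$ that has the smallest word, taking the earliest in case of a tie.

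Two given times have equal words with probability at most $\vartheta^T$, because each symbol of the later word must match an earlier symbol. If the words at times $t-T+1,\dots,t+1$ are distinct, then $s(t+1)\ne s(t)$ only when the smallest of them is the first or the last. For small $\eta$ and $t\ge2T$, it follows that
$$\mathbb P\big(s(t+1)\ne s(t)\big)\le\frac2{T+1}+(T+1)^2\vartheta^T\le\frac3T.$$
By stationarity, we can fix one order for which this bound holds at all such $t$.

Simulate $\pi^\star$ from $x^\circ$ at time $s(t)$ up to time $t$, using the representatives of the disturbances. Call the resulting state $y_t$, and put $\tilde u_t=\pi^\star(y_t)$. This is a fixed function of the last $2T$ cubes.

The jump of $y$ is at most $L\sqrt p\,\eta$ when $s(t+1)=s(t)$, and at most $L$ otherwise. Since $A(y_t,\tilde u_t)=0$, (10) bounds the average regret by $C\eta$.

Apply Lemma 3. For $t\ge2T$, formula (12) is a single function of the window. Using that function from time zero, with padding by $w^\circ$, affects neither $J_1$ nor the overshoot estimate. ∎

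*Proof of Theorem 4:*

*Step 1: the problem.* Let $N$ be the largest multiple of 4 that is at most $1/(600\varepsilon)$. Then $N\ge24$ and $N\ge1/(1000\varepsilon)$.

Let $\mathcal U$ be the simplex with orthonormal vertices $\mathbf e_\sigma$, indexed by $\sigma\in\{\pm1\}^N$. Let $w_t$ be uniform on $\mathcal W=[0,1]$, and set
$$\mathcal X=\mathcal U\times[0,1],\qquad x_{t+1}=(u_t,w_t).$$
Take $x^\circ=(\mathbf e_\sigma,0)$ for some $\sigma$.

Let $\mathcal E$ be the set of pairs $(\mathbf e_\sigma,\mathbf e_{\sigma'})$ with $\sigma'_{i+1}=\sigma_i$ for $1\le i<N$. These are the moves of a shift register. Let $\ell:\mathcal U\to[-1,1]$ be a $\sqrt2$-Lipschitz extension of $\mathbf e_\sigma\mapsto\sigma_1$, and let $\varphi(s)=\sin(2\pi Ns)$. Define
$$R((a,s),u)=\frac{\varphi(s)\,\ell(u)}N-\operatorname{dist}\big((a,u),\mathcal E\big).$$
Assumption 1 holds for the Euclidean metric with $L=10$ and every $\lambda$.

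*Step 2: a block with small regret.* Let $\sigma(u)$ index the vertex nearest to $u$, with ties broken by a fixed rule. Put
$$b_t=\sigma_1(u_{t+1}),\qquad r_t=\operatorname{dist}\big((u_{t-1},u_t),\mathcal E\big),\qquad m_t=\mathbb E\big[|\varphi(w_t)|\,\mathbf 1\{\varphi(w_t)b_t<0\}\big].$$
Shifting the sign of $\varphi(w_t)$ into the register earns $0$ at time zero and $g=\mathbb E|\varphi(w_t)|/N$ at every later time. Every policy earns at most $0$ at time zero. Since $|\ell(u_{t+1})-b_t|\le\sqrt2\,r_{t+1}$, every policy also satisfies
$$g-\mathbb ER_{t+1}\ge\frac2Nm_t+\frac12\mathbb Er_{t+1}\ge0.$$

Now take an $\varepsilon$-optimal policy. On some block $\{jN+1,\dots,(j+1)N\}$, the regrets $g-\mathbb ER_t$ sum to at most $3\varepsilon N\le\zeta:=1/200$. This is immediate for $\gamma=1$. For $1-\varepsilon\le\gamma<1$, it follows from
$$(1-\gamma)\sum_{j\ge1}\gamma^{jN}\ge\frac{\gamma^N}N\ge\frac1{2N}.$$
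Relabel this block as $\{1,\dots,N\}$, keeping all earlier disturbances as part of the past. Then
$$\sum_{t=1}^N\mathbb Er_t\le2\zeta,\qquad\sum_{t=0}^{N-1}m_t\le\zeta N/2.\tag{14}$$

Choose $\tau\in(3N/4,N]$ with $\mathbb Er_\tau\le8\zeta/N$. Let $B$ be the event that $r_t\ge1/2$ for some $1\le t\le N$. Then $\mathbb P(B)\le4\zeta$. Outside $B$, the nearest vertices follow the shift rule, so
$$\sigma_{\tau-k}(u_\tau)=b_k\qquad(0\le k<N/2).\tag{15}$$
For these $k$, (3) shows that $w_k\mapsto u_\tau$ is $\Gamma$-Lipschitz, where $\Gamma=Ge^{-\mu N/4}$.

*Step 3: some decision is a close call.* Fix $k<N/2$ and the disturbances before time $k$. Then $b_k$ is a function of $w_k$ alone. Divide each of the $N$ periods of $\varphi$ into $N$ intervals of length $N^{-2}$. Label each interval by a value that $b_k$ takes on at least half of it.

In every period whose labels are not all equal, take the first two adjacent intervals with different labels, and call their union a *crossing*. A crossing has length $2/N^2$, and $b_k$ takes each value on at least a quarter of it.

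Suppose that all labels in a period equal $b$. The set $\{b\varphi\le-1/2\}$ in that period is an interval of length $1/(3N)$. It contains whole labelled intervals of total length at least $1/(3N)-2/N^2\ge1/(4N)$. This period therefore contributes at least $1/(16N)$ to $\int|\varphi|\,\mathbf 1\{\varphi b_k<0\}$.

Let $S_k$ be the event that $w_k$ lies in a crossing. We have shown that
$$\mathbb P(S_k)\ge\frac2N(1-16m_k),\qquad\mathbb P(S_k\mid\text{past})\le\frac2N.$$
The Bonferroni inequality and (14) give
$$\mathbb P\Big(\bigcup_{0\le k<N/2}S_k\Big)\ge1-16\zeta-\frac12\Big(\frac N2\Big)^2\Big(\frac2N\Big)^2=\frac12-16\zeta.\tag{16}$$

*Step 4: close calls are costly.* Fix all disturbances except $w_k$, and let $I$ be a crossing. There are two cases.

- The input $u_\tau$ is at distance less than $\sqrt2/2$ from the vertex set throughout $I$. By continuity, its nearest vertex is constant on $I$. Then (15) fails, and so $B$ occurs, on at least a quarter of $I$.
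- That distance is at least $\sqrt2/2$ somewhere in $I$. Then $r_\tau\ge1/2$ on a subinterval of length at least $\min\{|I|,1/(5\Gamma)\}$.

In both cases,
$$|I|\le\int_I\Big(4\cdot\mathbf 1_B+\big(2+20\Gamma/N^2\big)r_\tau\Big)\,dw_k.$$
Sum over the crossings, and integrate over the other disturbances on the event that no $S_j$ with $0\le j<k$ occurs. That event does not depend on $w_k$. The events $S_k\setminus\bigcup_{j<k}S_j$ are disjoint, so summing over $k$ and using (16) gives
$$\frac12-16\zeta\le16\zeta+\Big(2+\frac{20\Gamma}{N^2}\Big)\frac{8\zeta}N.$$
With $\zeta=1/200$, this forces $\Gamma\ge N^3/3$. Hence $G\ge\frac13N^3e^{\mu N/4}$, and $N\ge1/(1000\varepsilon)$ completes the proof. ∎

*Proof of Corollary 1:* Put $H=\mu^{-1}\ln(1+\mu G^{1/3})$. Then $G^{1/3}=(e^{\mu H}-1)/\mu$, so
$$H^3e^{3\mu H/2}\le G\le H^3e^{3\mu H}.$$
In particular, $H\to\infty$ as $G\to\infty$, uniformly in $\mu\le\lambda$. For a large constant $C'$, Theorem 3 with $\varepsilon=C'/H$ gives a $(G,\mu)$-contracting $\varepsilon$-optimal policy. For a small constant $c'$, Theorem 4 with $\varepsilon=c'/H$ gives a problem in which no such policy exists. ∎

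*Proof of Proposition 1:* For $t\ge1$, the reward is $\alpha_t:=u_tu_{t-1}w_{t-1}$, and $J^\star=1$. For $t<t'$,
$$\sum_{k=t+1}^{t'}(1-\alpha_k)\ge1-u_tu_{t'}\prod_{k=t}^{t'-1}w_k.$$
Indeed, both sides are affine in each $u_k$ separately. When every $u_k=\pm1$, the inequality reads $\sum(1-\alpha_k)\ge1-\prod\alpha_k$, which holds for signs.

For a window-$T$ policy and $t'=t+T+1$, neither $u_t$ nor $u_{t'}$ depends on $w_t$. The product therefore has mean zero, and
$$\sum_{k=t+1}^{t+T+1}\mathbb E(1-\alpha_k)\ge1.\tag{17}$$
Thus $\Delta(T)\ge1/(T+1)$. Equality is attained by taking $u_t=1$ at multiples of $T+1$ and $u_t=u_{t-1}w_{t-1}$ otherwise. Theorem 1 gives $\kappa=1$. ∎

*Proof of Proposition 2:* The box is convex and invariant. The state Jacobian of (8) is a sum of two matrices. The first has only the entries $s/4$ and $1/2$, in different rows and columns. The second has Frobenius norm at most $17\beta<0.1$. Hence $\rho=0.6$ is valid.

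With $\alpha_t$ as above, for $t\ge3$ we have
$$|x_t|^2=1+\beta^2u_{t-1}^2+\frac{\beta^2}{16}u_{t-2}^2+\Big(\frac12-4\beta^2\alpha_{t-2}\Big)^2.$$
Let $Q$ be the value of this expression when $|u|\equiv1$ and $\alpha\equiv1$. The rule $u_0=1$, $u_t=u_{t-1}w_{t-1}$ achieves it, so $J^\star\ge1/(1+Q)$.

Write $|x_t|^2=Q+Y_t-Z_t$, where $Y_t\ge0$ is the excess in the last term and $Z_t\ge0$ is the deficit in the two middle terms. Since $1-u_k^2\le2(1-\alpha_k)$,
$$Y_t\ge3.9\beta^2(1-\alpha_{t-2}),\qquad Z_t\le2\beta^2(1-\alpha_{t-1})+\frac{\beta^2}8(1-\alpha_{t-2}).$$
Both $Y_t$ and $Z_t$ are at most $8\beta^2$. Within that distance of $Q$, the slope of $r\mapsto-1/(1+r)$ is within 1% of $(1+Q)^{-2}>1/6$. Hence
$$\frac1{1+Q}-R_t\ge\frac{0.99\,Y_t-1.01\,Z_t}{(1+Q)^2}.$$
Since $0.99\cdot3.9-1.01\cdot2.125>1$, summing gives
$$\sum_{t<N}\Big(\frac1{1+Q}-R_t\Big)\ge\frac{\beta^2}6\sum_{1\le t<N}(1-\alpha_t)-O(1).$$
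By (17), $\Delta(T)\ge\beta^2/(6(T+1))$, and Theorem 1 gives $\kappa\ge\beta^2/6$. ∎
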